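\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prec}{Precision}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of the Regret Bound for\\ Deconfounded Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qin and Russo bounded the within-experiment and post-experiment regret of deconfounded Thompson sampling (DTS) under an arbitrary context sequence and an arbitrary observation delay. Their proof uses a smoothed observation model, a new concentration inequality for matrix martingales, and the operator Jensen inequality. We give a self-contained proof, about a page long, that needs none of these. A Gaussian posterior variance is the minimum of a least-squares objective. We evaluate that objective at inverse propensity weights and compute one second moment. The resulting bound is slightly stronger than the original, as it has no logarithmic dependence on the context dimension or the horizon.
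\end{abstract}

\section{Introduction}

A bandit experiment saves effort by sampling weak arms less often. This is risky when rewards drift for reasons outside the experimenter's control. Picture a week-long test in which one arm does badly on Monday and is rarely tried again. If that arm is the best one on weekends, the data needed to discover this may never be collected.

\citet{QR} showed that Thompson sampling withstands such variation, provided that it controls for context and targets the arm that is best for the population. They call this algorithm deconfounded Thompson sampling (DTS). Their main theorem bounds its regret in every period by a function of \emph{attainable precision}, the precision with which an arm's population reward would be known had that arm been measured in every period so far. The theorem is easy to state, but its proof occupies two appendices and draws on deep results in matrix analysis. This paper gives an elementary proof.

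\subsection{An overview of the paper}

\subsubsection{The result}

We prove Theorem 1 of \citet{QR} under the same hypotheses, with their factor $\iota$ replaced by a factor $\kappa\le\iota$.

\begin{theorem*}[Informal version]
With $k$ arms and any context sequence, a decision that DTS makes after seeing $n$ rewards has expected regret at most
\[
\sqrt{\frac{2\,\kappa\, k\log k}{\Prec(x_{1:n})}},
\]
where $\kappa$ is at most one plus the signal-to-noise ratio of a single observation.
\end{theorem*}

\subsubsection{The proof}

Like the original, our proof first bounds regret by the posterior variance of the optimal arm, and then bounds that variance. The difficulty is in the second step.

\citet[Appendices F and G]{QR} handle it by controlling the whole posterior covariance matrix. They introduce a model in which arms are played fractionally, and compare it with the true model through a matrix martingale inequality that they derive from Lieb's concavity theorem. They then convert this high-probability comparison into one in expectation. Finally, they bring in inverse propensities through the operator Jensen inequality.

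We work with a single scalar variance. Consider the regression weights that would be optimal if an arm were measured in every period. Set the weight to zero in the periods when the arm was not played, and divide it by the propensity in the periods when it was. The new weights use only observed data, so their least-squares objective bounds the posterior variance from above. That objective is quadratic and the perturbations of the weights are uncorrelated, so its expectation can be computed exactly. This calculation, Proposition~\ref{prop:variance}, replaces all four of the steps above.

\subsection{Connections to the literature}

\paragraph{The original analysis.}
The closest work is \citet{QR}, and we know of no other proof of their theorem. We keep two of their ideas. One is the reduction of regret to the posterior variance of the optimal arm (their Proposition 1). The other is that inverse propensities are well behaved on the event that an arm is optimal (their Proposition 2). Both are proved again below. Our contribution is the direct passage from the second idea to the variance bound.

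\paragraph{Posterior variance as a minimum over weights.}
In Bayesian quadrature it is standard that the posterior variance is at most the squared error of any rule on the same points; see \citet[Section 2.3]{Briol}. In policy evaluation, \citet{Kallus} chooses weights that minimize a posterior mean squared error, as an alternative to the inverse propensity weights of \citet{HT}. Bounding such a minimum by its value at inverse propensity weights is a familiar device in that literature; see also \citet{HW}. We apply the device to adaptively collected data, on the event that the arm is optimal. On that event Thompson sampling needs no overlap assumption.

\paragraph{Regret of Thompson sampling.}
Exchanging the sampled arm for the optimal arm inside a function of the history is the method of \citet{RVR14}. For their reduction, Qin and Russo combine it with an information-theoretic inequality of \citet{RZ}. We use instead the textbook proof of the Gaussian maximal inequality \citep[Section 2.5]{BLM}, with each variance kept in the exponent. Other analyses of Thompson sampling, such as \citet{RVR16} and, under delays, \citet{WW}, bound cumulative regret in stationary problems.

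\section{Formal problem formulation}

The setting is that of \citet{QR}, and we keep their notation.

\paragraph{Mathematical notation.}
Let $[k]=\{1,\ldots,k\}$ and $x_{1:n}=(x_1,\ldots,x_n)$. This sequence is empty if $n\le0$. The largest eigenvalue of a symmetric matrix is $\lambda_{\max}(\cdot)$.

\paragraph{The model.}
There are $k$ arms and $T$ periods. The parameter $\theta=(\theta^{(1)},\ldots,\theta^{(k)})\in\mathbb{R}^{kd}$ has prior $N(\mu_1,\Sigma_1)$, where $\Sigma_1$ is positive definite and may correlate the arms. A known nonzero vector $x_{\rm pop}\in\mathbb{R}^d$ defines the population rewards and the optimal arm,
\[
r_\theta(i)=\langle\theta^{(i)},x_{\rm pop}\rangle,
\qquad
I^*=\argmax_{i\in[k]}r_\theta(i).
\]
The maximizer is almost surely unique. Period $t$ has a context $x_t\in\mathbb{R}^d$ with $\|x_t\|_2\le1$, and potential rewards
\[
R_{t,i}=\langle\theta^{(i)},x_t\rangle+W_{t,i},\qquad i\in[k].
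\]
The noise terms $W_{t,i}$ are i.i.d.\ $N(0,\sigma^2)$, with $\sigma>0$, and are independent of $\theta$. The contexts may be random, but they are exogenous: independent of $\theta$, the noise, and the algorithm's random seeds. As in the original proof, we condition on them throughout and treat $x_{1:T}$ as an arbitrary fixed sequence.

In period $t$ the experimenter plays an arm $I_t$. The reward $R_t=R_{t,I_t}$ arrives $L\ge1$ periods later. Once all rewards have arrived, an arm $I_{\rm post}$ is deployed. These two kinds of decision are based on the histories
\[
H_t=(I_{1:(t-1)},R_{1:(t-L)})
\qquad\text{and}\qquad
H_{\rm post}=(I_{1:T},R_{1:T}).
\]
Their regrets are $\Delta_t=r_\theta(I^*)-r_\theta(I_t)$ and $\Delta_{\rm post}=r_\theta(I^*)-r_\theta(I_{\rm post})$.

\section{Deconfounded Thompson sampling}

DTS uses a fresh random seed to draw $I_t$ from the posterior distribution of $I^*$. Thus its propensities satisfy
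\begin{equation}\label{eq:matching}
p_{t,i}\triangleq\Prob(I^*=i\mid H_t)=\Prob(I_t=i\mid\theta,H_t).
\end{equation}
It deploys $I_{\rm post}\in\argmax_i\E[r_\theta(i)\mid H_{\rm post}]$.

We need two standard facts about its posterior. The first is Bayes' rule: the likelihood of a history is a product of reward densities and propensities, and the propensities do not involve $\theta$.

\begin{fact}\label{fact:bayes}
Suppose that a history contains the rewards $R_{1:n}$ and that $I_{1:n}=i_{1:n}$. The posterior of $\theta$ is then the same as in the nonadaptive experiment that observes $R_{1,i_1},\ldots,R_{n,i_n}$.
\end{fact}

In particular, the posterior of $(r_\theta(i))_{i\in[k]}$ is a nondegenerate Gaussian, so every $p_{t,i}$ is positive. The second fact holds because a least-squares residual is uncorrelated with the regressors, and so, in the Gaussian case, independent of them.

\begin{fact}\label{fact:ls}
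If $Z,Y_1,\ldots,Y_n$ are jointly Gaussian, then $\Var(Z\mid Y_{1:n})=\min_{w\in\mathbb{R}^n}\Var\big(Z-\sum_{\ell}w_\ell Y_\ell\big)$.
\end{fact}

\section{Main result}

Write $\sigma_R^2=\max_{t\in[T],\,i\in[k]}\Var(R_{t,i})$ for the largest prior variance of a reward, and set
\[
\kappa\triangleq\sigma_R^2/\sigma^2\ge1 .
\]

\subsection{Warmup: the vanilla bandit}

With constant contexts and no delay, DTS is ordinary Thompson sampling, and the result takes a familiar form.

\begin{corollary}\label{cor:vanilla}
Suppose that $L=d=1$ and $x_1=\cdots=x_T=x_{\rm pop}$. Then, for $2\le t\le T$,
\[
\E[\Delta_t]\le\sigma_R\sqrt{\frac{2k\log k}{t-1}}
\qquad\text{and}\qquad
\E[\Delta_{\rm post}]\le\sigma_R\sqrt{\frac{2k\log k}{T}}.
\]
\end{corollary}

\subsection{General result}

For general contexts, the role of the sample size is taken by attainable precision,
\[
\Prec(x_{1:n})\triangleq\min_{i\in[k]}\frac{1}{\Var\left(r_\theta(i)\mid R_{1,i},\ldots,R_{n,i}\right)} .
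\]
For $n\le0$ the denominator is the prior variance. In the vanilla bandit, taking $w_\ell=1/n$ in Fact~\ref{fact:ls} gives $\Prec(x_{1:n})\ge n/\sigma^2$, so Corollary~\ref{cor:vanilla} follows from the theorem below.

\citet{QR} state their bounds with the factor
\[
\iota\triangleq\max\Big\{8\rho\log\Big(dk\,\lambda_{\max}(\Sigma_1)\big[\lambda_{\max}(\Sigma_1^{-1})+\sigma^{-2}T\big]\Big)+1,\ 9\Big\},
\qquad\text{where }\ \rho\triangleq\frac{\lambda_{\max}(\Sigma_1)}{\sigma^2}.
\]

\begin{theorem}[Within- and post-experiment regret]\label{thm:main}
For every context sequence $x_{1:T}$, every delay $L\ge1$ and every $t\in[T]$, DTS satisfies
\[
\E[\Delta_t]\le\sqrt{\frac{2\,\kappa\,k\log k}{\Prec(x_{1:(t-L)})}}
\qquad\text{and}\qquad
\E[\Delta_{\rm post}]\le\sqrt{\frac{2\,\kappa\,k\log k}{\Prec(x_{1:T})}} .
\]
Moreover, $\kappa\le1+\rho\le\iota$.
\end{theorem}

Replacing $\kappa$ by $\iota$ gives exactly Theorem 1 of \citet{QR}.

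\subsection{Discussion of the main result}

\begin{description}
\item[No logarithm of the dimension or horizon.]
The factor $\iota$ is at least $9$, and grows logarithmically with $d$, $T$ and the condition number of $\Sigma_1$. The bound $\kappa\le1+\rho$ involves none of these. It tends to $1$ as the signal-to-noise ratio $\rho$ tends to $0$.

\item[The signal-to-noise factor cannot be dropped.]
Take $k=2$, $d=T=1$, $x_1=x_{\rm pop}=1$ and $\theta\sim N(0,I)$. Then $\Prec(x_1)=1+\sigma^{-2}=\kappa$, so the post-experiment bound equals $2\sqrt{\log2}$ for every $\sigma$. The unplayed arm has posterior mean zero, so $\E[r_\theta(I_{\rm post})]\le\E[\max\{\theta^{(1)},0\}]=1/\sqrt{2\pi}$. Since $\E[r_\theta(I^*)]=1/\sqrt{\pi}$, the regret exceeds $0.16$ for every $\sigma$. Here $\kappa$ is the right factor up to a numerical constant.
\end{description}

\subsection{Analysis}\label{sec:analysis}

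This subsection contains the whole proof. To treat both bounds at once, let $(H,\Delta,n)$ stand for either $(H_t,\Delta_t,\max\{t-L,0\})$ or $(H_{\rm post},\Delta_{\rm post},T)$. In both cases the rewards in $H$ are $R_{1:n}$. Define
\[
m_i=\E[r_\theta(i)\mid H],\qquad
s_i^2=\Var(r_\theta(i)\mid H),\qquad
v_i=\Var(r_\theta(i)\mid R_{1,i},\ldots,R_{n,i}).
\]
The $v_i$ are constants, and $\max_iv_i=1/\Prec(x_{1:n})$.

\paragraph{Regret is small once the optimal arm is well estimated.}
The first step is the reduction of Qin and Russo, with a direct proof.

\begin{proposition}[From regret to variance]\label{prop:reduction}
$\E[\Delta]\le\sqrt{2\log(k)\,\E[s_{I^*}^2]}$.
\end{proposition}

\begin{proof}
Within the experiment, \eqref{eq:matching} gives $\E[r_\theta(I_t)]=\E[\sum_ip_{t,i}m_i]=\E[m_{I^*}]$. After the experiment, $\E[r_\theta(I_{\rm post})]=\E[\max_im_i]\ge\E[m_{I^*}]$. In both cases $\E[\Delta]\le\E[r_\theta(I^*)-m_{I^*}]$.

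For $\eta>0$, let $G_i=\eta(r_\theta(i)-m_i)-\eta^2s_i^2/2$. The posterior is Gaussian, so $\E[e^{G_i}]=1$. Jensen's inequality gives $\E[G_{I^*}]\le\log\E[\sum_ie^{G_i}]=\log k$. Hence
\[
\E[\Delta]\le\frac{\log k}{\eta}+\frac{\eta}{2}\,\E[s_{I^*}^2].
\]
Take the infimum over $\eta$.
\end{proof}

\paragraph{DTS estimates the optimal arm well.}
The second step compares the variance that DTS achieves with the variance attainable by measuring one arm in every period.

\begin{proposition}[From variance to attainable precision]\label{prop:variance}
For every arm $i$, $\ \E[\ind(I^*=i)\,s_i^2]\le\kappa\,v_i$.
\end{proposition}

\begin{proof}
Fix $i$, and let $C$ be the prior covariance matrix of $(R_{1,i},\ldots,R_{n,i})$. Consider the deterministic quadratic function
\[
Q(w)=\Var\Big(r_\theta(i)-\sum_{\ell=1}^nw_\ell R_{\ell,i}\Big),\qquad w\in\mathbb{R}^n .
\]
By Fact~\ref{fact:ls} it has a minimizer $a$ with $Q(a)=v_i$. Expanding around $a$, and noting that the independent noise contributes $\sigma^2\|a\|_2^2$ to $Q(a)$, we get
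\begin{equation}\label{eq:Q}
Q(w)=v_i+(w-a)^\top C(w-a)
\qquad\text{and}\qquad
\sigma^2\|a\|_2^2\le v_i .
\end{equation}

By Facts~\ref{fact:bayes} and~\ref{fact:ls}, on each sample path we have $s_i^2\le Q(w)$ for \emph{every} $w$ that vanishes outside $\{\ell:I_\ell=i\}$. We may therefore let $w$ depend on the path. Choose $w_\ell=a_\ell\ind(I_\ell=i)/p_{\ell,i}$. Then
\begin{equation}\label{eq:pathwise}
s_i^2\le v_i+\sum_{j,\ell=1}^na_ja_\ell\,C_{j\ell}\,D_jD_\ell,
\qquad\text{where }\ D_\ell=\frac{\ind(I_\ell=i)}{p_{\ell,i}}-1 .
\end{equation}

Given $(\theta,H_\ell)$, the variable $D_\ell$ has mean zero and variance $1/p_{\ell,i}-1$, by \eqref{eq:matching}. Let $q=\Prob(I^*=i)$. Conditioning first on $(\theta,H_\ell)$ and then on $H_\ell$ gives
\[
\E[\ind(I^*=i)D_\ell^2]
=\E\Big[\ind(I^*=i)\Big(\frac1{p_{\ell,i}}-1\Big)\Big]
=\E[1-p_{\ell,i}]=1-q .
\]
For $j<\ell$, the product $\ind(I^*=i)D_jD_\ell$ is therefore integrable. It has mean zero, because $\ind(I^*=i)D_j$ is a function of $(\theta,H_\ell)$. Now multiply \eqref{eq:pathwise} by $\ind(I^*=i)$ and take expectations. Using $C_{\ell\ell}\le\kappa\sigma^2$ and \eqref{eq:Q},
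\[
\E[\ind(I^*=i)\,s_i^2]
\le qv_i+(1-q)\sum_{\ell=1}^na_\ell^2C_{\ell\ell}
\le qv_i+(1-q)\kappa v_i
\le\kappa v_i .\qedhere
\]
\end{proof}

\paragraph{Combining the two steps.}
It remains to sum over arms and compare constants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing Proposition~\ref{prop:variance} over $i$ gives $\E[s_{I^*}^2]\le\kappa k/\Prec(x_{1:n})$. Proposition~\ref{prop:reduction} then gives both regret bounds.

Since $\|x_t\|_2\le1$, we have $\Var(R_{t,i})\le\sigma^2+\lambda_{\max}(\Sigma_1)$, so $\kappa\le1+\rho$. If $\rho\le8$, then $1+\rho\le9\le\iota$. If $\rho>8$, the argument of the logarithm in $\iota$ is at least $\rho>e$, so $\iota\ge1+8\rho$.
\end{proof}

\begin{remark}[Why adaptivity causes no trouble]
The weights $w$ depend on past rewards, so $Q(w)$ need not be the mean squared error of the estimator $\sum_\ell w_\ell R_{\ell,i}$. The proof never uses that estimator. It only evaluates a fixed polynomial at a random point, and \eqref{eq:pathwise} holds path by path.
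\end{remark}

\section{Conclusion}

\subsection{Closing thoughts}

The regret bound for DTS involves the posterior covariance in only one direction per arm. In that direction the variance is a minimum over weights, so one good choice of weights is enough to bound it. Inverse propensity weights are such a choice, because the probability that DTS plays an arm cancels against the probability that the arm is optimal.

\subsection{Extensions}

\paragraph{Policy learning.}
\citet[Section 7.2 and Appendix D]{QR} generalize DTS to select from a class of context-dependent policies, and leave open how to extend their main theorem to it. Appendix~\ref{app:policy} gives one such extension for finite classes, by the same argument. It is a partial answer, because its notion of precision requires all policies to share one vector of weights.

\paragraph{Non-Gaussian models.}
Both propositions use the Gaussian form of the posterior. We do not address the conjecture of Qin and Russo that a similar bound holds for other priors and noise distributions.

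\begin{thebibliography}{10}

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
\newblock Oxford University Press, 2013.

\bibitem[Briol et~al.(2019)]{Briol}
F.-X. Briol, C.~J. Oates, M.~Girolami, M.~A. Osborne, and D.~Sejdinovic.
\newblock Probabilistic integration: A role in statistical computation?
\newblock \emph{Statistical Science}, 34(1):1--22, 2019. arXiv:1512.00933.

\bibitem[Hirshberg and Wager(2021)]{HW}
D.~A. Hirshberg and S.~Wager.
\newblock Augmented minimax linear estimation.
\newblock \emph{Annals of Statistics}, 49(6):3206--3227, 2021.

\bibitem[Horvitz and Thompson(1952)]{HT}
D.~G. Horvitz and D.~J. Thompson.
\newblock A generalization of sampling without replacement from a finite universe.
\newblock \emph{Journal of the American Statistical Association}, 47(260):663--685, 1952.

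\bibitem[Kallus(2018)]{Kallus}
N.~Kallus.
\newblock Balanced policy evaluation and learning.
\newblock \emph{Advances in Neural Information Processing Systems}, 31, 2018. arXiv:1705.07384.

\bibitem[Qin and Russo(2022)]{QR}
C.~Qin and D.~Russo.
\newblock Adaptive experimentation in the presence of exogenous nonstationary variation.
\newblock arXiv:2202.09036, 2022. Numbering refers to the revised version with this title.

\bibitem[Russo and Van~Roy(2014)]{RVR14}
D.~Russo and B.~Van~Roy.
\newblock Learning to optimize via posterior sampling.
\newblock \emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem[Russo and Van~Roy(2016)]{RVR16}
D.~Russo and B.~Van~Roy.
\newblock An information-theoretic analysis of {T}hompson sampling.
\newblock \emph{Journal of Machine Learning Research}, 17(1):2442--2471, 2016.

\bibitem[Russo and Zou(2019)]{RZ}
D.~Russo and J.~Zou.
\newblock How much does your data exploration overfit? Controlling bias via information usage.
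\newblock \emph{IEEE Transactions on Information Theory}, 66(1):302--323, 2019.

\bibitem[Wu and Wager(2022)]{WW}
H.~Wu and S.~Wager.
\newblock Thompson sampling with unrestricted delays.
\newblock arXiv:2202.12431, 2022.

\end{thebibliography}

\appendix

\section{Extension to policy learning}\label{app:policy}

This appendix is not needed for Theorem~\ref{thm:main}. Let $\Pi$ be a finite set of measurable maps from contexts to arms, and let $\mathcal{D}_{\rm pop}$ be a distribution over contexts. Set $r_\theta(\pi)=\E_{x\sim\mathcal{D}_{\rm pop}}\langle\theta^{(\pi(x))},x\rangle$, which is linear in $\theta$. Let $\pi^*$ maximize it over $\Pi$, with ties broken by a fixed rule. Generalized DTS draws $\pi_t$ from the posterior of $\pi^*$ and plays $I_t=\pi_t(x_t)$. It deploys a policy $\pi_{\rm post}$ with the largest posterior mean reward.

Define $(H,\Delta,n)$ and $s_\pi^2$ as in Section~\ref{sec:analysis}, with policies in place of arms, and let
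\[
Q_\pi(w)=\Var\Big(r_\theta(\pi)-\sum_{\ell=1}^nw_\ell R_{\ell,\pi(x_\ell)}\Big),
\qquad
u_n=\min_{w\in\mathbb{R}^n}\max_{\pi\in\Pi}Q_\pi(w).
\]
For example, if $\mathcal{D}_{\rm pop}$ is the empirical distribution of $x_{1:n}$, then $w_\ell=1/n$ shows that $u_n\le\sigma^2/n$, whatever the order of the contexts.

\begin{proposition}[Regret in policy learning]
Generalized DTS satisfies $\E[\Delta]\le\sqrt{2\,\kappa\,k\,u_n\log|\Pi|}$.
\end{proposition}

\begin{proof}
The proof of Proposition~\ref{prop:reduction}, with policies in place of arms, gives $\E[\Delta]\le\sqrt{2\log(|\Pi|)\,\E[s_{\pi^*}^2]}$.

Let $J_\ell=\pi^*(x_\ell)$ and $p_{\ell,i}=\Prob(J_\ell=i\mid H_\ell)=\Prob(I_\ell=i\mid\theta,H_\ell)$. Conditioning on $H_\ell$ shows that $p_{\ell,J_\ell}>0$ almost surely and that $\E[1/p_{\ell,J_\ell}]\le k$. So $D_\ell=\ind(I_\ell=J_\ell)/p_{\ell,J_\ell}-1$ has mean zero given $(\theta,H_\ell)$, and $\E[D_\ell^2]\le k-1$.

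Let $a$ attain $u_n$, so that $\sigma^2\|a\|_2^2\le u_n$. Facts~\ref{fact:bayes} and~\ref{fact:ls} give $s_{\pi^*}^2\le Q_{\pi^*}(w)$ for $w_\ell=a_\ell(1+D_\ell)$. The right side is a quadratic polynomial in $D_{1:n}$ whose coefficients are bounded functions of $\theta$. Its linear terms and cross terms therefore have mean zero. Its constant term is at most $u_n$, and the coefficient of $D_\ell^2$ is at most $\kappa\sigma^2a_\ell^2$. Hence
\[
\E[s_{\pi^*}^2]\le u_n+(k-1)\,\kappa\,\sigma^2\|a\|_2^2\le\kappa\,k\,u_n .\qedhere
\]
\end{proof}

\end{document}
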